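\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Rfix}{\mathcal R_{\mathrm{fix}}}
\newcommand{\Rany}{\mathcal R_{\mathrm{any}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{\bf When Should Online Models Be Merged? Minimax Regret of $k$-Step Merging for Smooth Convex Losses under Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Click-through rate models are trained on many workers while they are being served, on traffic that changes throughout the day. To save communication, the workers merge what they have learned only once per $k$ steps. Most of the theory of such merging assumes a fixed data distribution. This leaves two questions about online training: (a) how much accuracy must be lost when the distribution drifts; (b) whether a fixed merging schedule is the right design.\\

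\noindent We answer both, up to absolute constant factors, for the expected regret on smooth convex losses. In our model, the workers sample from a common distribution that follows an arbitrary sequence chosen in advance, and the served models are unconstrained. The lower bounds need high dimension and a mild minimum on the total sample size. On a fixed schedule, the better of Local SGD and minibatch SGD is minimax optimal. In particular, the cube-root term in the rate of Local SGD belongs to the problem and not only to the algorithm. Fixed schedules themselves, however, are polynomially suboptimal. A method that places every other merge at a random offset pays an additive price that is nearly linear in $k$. We match its regret, including the logarithm, with a lower bound for all randomized and data-dependent schedules. For example, with $N$ workers, $T\ge N^3$ steps, unit problem scale and drift $N^{-1/2}$, linear speedup takes $\Theta(N^{3/2}\sqrt T)$ merges on a fixed schedule and $\Theta(\sqrt{NT}\log N)$ merges on the best schedule.
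\end{abstract}

\section{Introduction}

An advertising system never finishes training. New ads arrive, old ones lose their appeal, and the audience changes by the hour. Click-Through Rate (CTR) models are therefore judged online: each example is scored by the current model before it is used for training~\citep{mcmahan2013}. At industrial scale this happens on many computing nodes, and synchronizing them is expensive. \citet{zhao2022} reduce this cost in a terabyte-scale system by merging the dense parameters only once in $k$ steps. On a day of search traffic they see almost no loss of online accuracy for $k$ up to $200$. Their convergence theorem concerns one fixed objective, while their experiment measures predictions on a changing stream. We ask what merging must cost under the second criterion.

For a fixed convex objective, the picture is well developed. Minibatching gives asymptotically optimal distributed online prediction~\citep{dekel2012}. Local SGD, the basic form of $k$-step merging, has a rate with a characteristic cube-root term~\citep{stich2019,khaled2020,woodworth2020}, and this term is tight for that algorithm~\citep{glasgow2022}. Yet local updates are unnecessary in the worst case. With a stochastic gradient oracle, the better of accelerated minibatch SGD and accelerated SGD on a single worker is optimal up to logarithms~\citep{woodworth2021}.

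For changing data, much of what is known is negative. Delaying the feedback by $k$ steps, or delivering it in predetermined batches of $k$ steps, multiplies the adversarial regret by $\sqrt k$~\citep{weinberger2002,esfandiari2021}; see \citet{qiao2026} for batches that the learner does not choose. The work closest to ours is that of \citet{patel2023}. They show that with gradient feedback, collaboration does not help against an adversary who picks every worker's loss, and they analyze local updates for bandit feedback. An advertising stream lies between these two models. It may change arbitrarily over time, but at any moment the nodes see independent samples of the same traffic. For a single learner, this is a version of the stochastically extended adversary of \citet{sachs2022}. We are not aware of an earlier determination of its minimax regret under limited communication.

\vspace{0.05in}
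\textbf{Challenges \& approaches.}
The first challenge is that a worker is not blind between merges. It can follow the drift using its own noisy data, and a lower bound must account for every way of doing so. We build streams of short-lived ads on which curvature limits what a noisy guess can earn. The resulting trade-off is exactly the cube-root term of Local SGD.

The second challenge is that this bound uses knowledge of the merge times, and is false without it. A large batch loses accuracy when the gradients inside it are correlated in time. Correlated gradients are also predictable. We show that one extra merge at a random position in the batch earns back the loss in expectation. That a random time and scale make an arbitrary sequence predictable is an idea of \citet{drucker2013} and \citet{qiao2019}. In bandits with switching costs, \citet{gan2026} uses random switches and detours to cancel the correlation terms caused by blocking. Random communication times also appear, for a different purpose, in ProxSkip~\citep{mishchenko2022}. In our problem the correction must also pay for its own curvature, and it must be divided between local and merged data. Both effects determine the final rate.

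\vspace{0.05in}
\textbf{Contributions.} Consider $N$ workers, $T$ steps and at most $T/k$ merges. The expected losses are convex and $L$-smooth, the gradient noise is $\sigma$, the reference model has norm at most $D$, and $\zeta$ measures the drift. The stream is chosen in advance, these parameters are known, and the served models are unconstrained. The lower bounds assume $\sigma\le LD\sqrt{NT}$ and dimension at least polynomial in $T$. Merging at every step then gives minimax regret of order $LD^2+\zeta D\sqrt T+\sigma D\sqrt{T/N}$. We determine what must be added to this.
\begin{itemize}
\item On a fixed schedule, the added term is
\[
\min\Big\{\sigma D\sqrt T,\ \ \zeta D\sqrt{kT}+LD^2k,\ \ (L\sigma^2D^4kT)^{1/3}\Big\}
\]
(Theorem~\ref{thm:fix}). Local SGD attains the first and third entries, and minibatch SGD the second. Under drift, Local SGD can thus be optimal while polynomially beating both baselines.

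\item On the best schedule, the added term is
\[
LD^2k\,\ln\Big(1+\frac{\min\{\sigma D\sqrt T,\ \zeta D\sqrt{kT}+LD^2k\}}{LD^2k}\Big)
\]
(Theorem~\ref{thm:any}). The algorithm uses one random number, one gradient per example and $O(\log 2k)$ averaged vectors per merge. The lower bound allows unlimited messages and merges triggered by the data.

\item The gap between the two can be a factor of $N/\log N$ in the number of merges needed for linear speedup (Corollary~\ref{cor:speedup}).
\end{itemize}

\section{Preliminaries}

This section defines the online problem and reviews the minibatch baseline, on which our algorithm is built.

\subsection{Online Training with Merges}

A \emph{stream} is a sequence of distributions $\mathcal D_1,\dots,\mathcal D_T$ over differentiable losses on $\mathbb R^d$, chosen before training starts. At step $t$, worker $i\in[N]$ serves a model $x_{t,i}\in\mathbb R^d$ and then receives a loss function $\ell_{t,i}\sim\mathcal D_t$. All draws are independent. Let $f_t=\E\,\ell_{t,i}$, and let $u$ minimize $\sum_t f_t$ over the Euclidean ball $\{\|x\|\le D\}$. The regret per worker is
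\[
\Reg=\E\Big[\frac1N\sum_{t=1}^T\sum_{i=1}^N f_t(x_{t,i})\Big]-\sum_{t=1}^T f_t(u).
\]
The first term is the expected loss when every example is tested before it is trained on. We make three assumptions, with $L,D,\sigma>0$ and $\zeta\ge0$.

\vspace{0.05in}
\textbf{A1:} Each $f_t$ is convex and $\nabla f_t$ is $L$-Lipschitz.

\textbf{A2:} For all $x$, $\E\,\nabla\ell_{t,i}(x)=\nabla f_t(x)$ and $\E\|\nabla\ell_{t,i}(x)-\nabla f_t(x)\|^2\le\sigma^2$.

\textbf{A3:} $\frac1T\sum_{t=1}^T\|\nabla f_t(u)\|^2\le\zeta^2$.
\vspace{0.05in}

The \emph{drift} $\zeta$ measures how far the reference model is from being optimal at each moment. It can be taken to be zero for a stationary stream with a minimizer in the ball. We assume neither bounded gradients nor slow change.

A \emph{merge} after step $t$ lets the workers exchange everything they have seen. Formally, an algorithm knows the parameters above, has a shared random seed, and produces a set $\Sigma\subseteq[T]$ of at most $R$ merge times, where $1\le R\le T$. Whether $t\in\Sigma$ may depend on the seed and on the losses of all workers up to step $t$. The model $x_{t,i}$ may be any function of the seed, the set $\Sigma\cap[t-1]$, the earlier losses of worker $i$, and the losses of all workers up to the last merge before $t$. The schedule is \emph{fixed} if $\Sigma$ is a deterministic set.

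Let $\Rany$ be the infimum over all algorithms of the largest regret on a stream satisfying \textbf{A1--A3}. Let $\Rfix\ge\Rany$ be the same quantity for algorithms with a fixed schedule. We write
\begin{equation}\label{eq:params}
k=\frac TR,\qquad
\Gamma=\frac{LD}{\sqrt T}+\zeta+\frac{\sigma}{\sqrt N},\qquad
\gamma=\frac{LDk}{\sqrt T},\qquad
\nu=\min\{\sigma,\ \zeta\sqrt k+\gamma\}.
\end{equation}
The symbols $O(\cdot)$ and $\asymp$ hide only absolute constants unless stated otherwise.

\subsection{Why Not Just Use Large Batches?}\label{sec:minibatch}

We need two standard facts. First, \textbf{A1} gives
$f_t(x)-f_t(u)\le\ip{\nabla f_t(x)}{x-u}-\frac1{2L}\|\nabla f_t(x)-\nabla f_t(u)\|^2$
\citep[Theorem~2.1.5]{nesterov2018}. Hence, for $0\le c\le 1/(4L)$,
\begin{equation}\label{eq:self}
f_t(x)-f_t(u)+c\|\nabla f_t(x)\|^2\le\ip{\nabla f_t(x)}{x-u}+2c\|\nabla f_t(u)\|^2 .
\end{equation}
Second, if $z_1=0$ and $z_{r+1}=z_r-\eta y_r$, then expanding $\|z_{r+1}-u\|^2$ and summing gives
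\begin{equation}\label{eq:ogd}
\sum_r\ip{y_r}{z_r-u}\le\frac{D^2}{2\eta}+\frac\eta2\sum_r\|y_r\|^2 .
\end{equation}

Minibatch SGD cuts time into blocks of $K$ steps. During a block $I$, all workers serve a common \emph{anchor} $z$, initially $0$, and compute $g_{t,i}=\nabla\ell_{t,i}(z)$. At the end of the block they set $z\leftarrow z-\eta\sum_{t\in I}\bar g_t$, where $\bar g_t=\frac1N\sum_ig_{t,i}$. Let $z_t$ be the anchor in use at step $t$, and let $\mu_t=\nabla f_t(z_t)$. Given the anchor, the vectors $\bar g_t$ of a block are independent, with means $\mu_t$ and variances at most $\sigma^2/N$. So \eqref{eq:self} and \eqref{eq:ogd} give, for $0\le c\le1/(4L)$,
\begin{equation}\label{eq:anchor}
\E\sum_t\big[f_t(z_t)-f_t(u)+c\|\mu_t\|^2\big]
\le\frac{D^2}{2\eta}+2cT\zeta^2+\frac{\eta T\sigma^2}{2N}+\frac\eta2\sum_{I}\E\Big\|\sum_{t\in I}\mu_t\Big\|^2 .
\end{equation}
Take $K=\lceil k\rceil$, $\eta=D/\big(4\sqrt T(\Gamma+\zeta\sqrt k+\gamma)\big)$ and $c=\eta K/2$. Then $\eta\le 1/(4Lk)$, so $c\le1/(4L)$. By Cauchy--Schwarz, the last term of \eqref{eq:anchor} is at most $c\sum_t\E\|\mu_t\|^2$. Minibatch SGD therefore has
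\begin{equation}\label{eq:minibatch}
\Reg\le3D\sqrt T\,(\Gamma+\zeta\sqrt k+\gamma).
\end{equation}
Batching has multiplied the drift by $\sqrt k$. Lemma~\ref{lem:fix} shows that this happens to every method with a fixed schedule that does not use local data between merges.

\section{$k$-Step Merging on a Fixed Schedule}

In Local SGD, each worker starts at $0$, serves its own model, and updates it by $x_{t+1,i}=x_{t,i}-\eta\nabla\ell_{t,i}(x_{t,i})$. After every $\lceil k\rceil$ steps, the models are replaced by their average.

\begin{theorem}\label{thm:fix}
Under \textbf{A1--A3}, suppose that $\sigma\le LD\sqrt{NT}$ and $d\ge T$. Then
\[
\Rfix\asymp D\sqrt T\,\Big(\Gamma+\min\big\{\nu,\ \gamma^{1/3}\sigma^{2/3}\big\}\Big).
\]
The upper bound holds without the conditions on $\sigma$ and $d$. It is attained by the better of Local SGD and minibatch SGD.
\end{theorem}

\noindent\textbf{Discussion.} Divided by $T=kR$, the cube-root term is $(L\sigma^2D^4)^{1/3}/(k^{1/3}R^{2/3})$. This is the term in the rate of Local SGD for a fixed objective~\citep{woodworth2020}, where other methods avoid it. Under drift, whenever it is the dominant term in Theorem~\ref{thm:fix}, no method with a fixed schedule avoids it. Momentum, acceleration and Adam-type preconditioning cannot help in the worst case, and neither can sending the raw data. The new part of the theorem is the lower bound, proved in Section~\ref{sec:lower}. The upper bound is the usual Local SGD argument~\citep{stich2019,khaled2020,woodworth2020}; see \citet{patel2023} for an online version. We include it because the loss is charged at the local models and under \textbf{A3}.

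\vspace{0.1in}
\noindent\textbf{Proof of the upper bound in Theorem~\ref{thm:fix}:}
Run Local SGD with $\eta\le1/(2L)$. Write $\nabla_{t,i}=\nabla f_t(x_{t,i})$ and $\bar x_t=\frac1N\sum_ix_{t,i}$. By \eqref{eq:self} with $c=\eta/2$,
\[
\Reg\le X+\eta T\zeta^2,\qquad
X=\frac1N\sum_{t,i}\E\Big[\ip{\nabla_{t,i}}{x_{t,i}-u}-\frac\eta2\|\nabla_{t,i}\|^2\Big].
\]
We bound $X$ in two ways. Averaging does not increase $\frac1N\sum_i\|x_{t,i}-u\|^2$. Telescoping this quantity gives $X\le D^2/(2\eta)+\eta T\sigma^2/2$.

For the second bound, $\bar x_t$ moves by $-\eta$ times the average stochastic gradient, whose conditional second moment is at most $\frac1N\sum_i\|\nabla_{t,i}\|^2+\sigma^2/N$. Applying \eqref{eq:ogd} to $\bar x_t$ and using $\sum_i(x_{t,i}-\bar x_t)=0$, we get
\[
X\le\frac{D^2}{2\eta}+\frac{\eta T\sigma^2}{2N}+\frac1N\sum_{t,i}\E\ip{\nabla_{t,i}-\nabla f_t(\bar x_t)}{x_{t,i}-\bar x_t}.
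\]
The map $x\mapsto x-\eta\nabla f_t(x)$ is nonexpansive, so one step increases $\E\|x_{t,i}-x_{t,i'}\|^2$ by at most $2\eta^2\sigma^2$. At most $k$ steps have passed since the models were last equal. Thus
\[
\frac1N\sum_i\E\|x_{t,i}-\bar x_t\|^2=\frac1{2N^2}\sum_{i,i'}\E\|x_{t,i}-x_{t,i'}\|^2\le\eta^2\sigma^2k,
\]
and the last term in the bound on $X$ is at most $L\eta^2\sigma^2kT$. The two bounds together give
\[
\Reg\le\frac{D^2}{2\eta}+\eta T\Big(\zeta^2+\frac{\sigma^2}N+\sigma^2\min\{1,\eta Lk\}\Big).
\]
Let $\psi=\min\{\sigma,\gamma^{1/3}\sigma^{2/3}\}$ and $\eta=D/(2\sqrt T(\Gamma+\psi))\le1/(2L)$. Then $\eta Lk\le\gamma/\psi$, so $\sigma^2\min\{1,\eta Lk\}\le\psi^2$. Hence
\begin{equation}\label{eq:local}
\Reg\le2D\sqrt T\,\big(\Gamma+\min\{\sigma,\gamma^{1/3}\sigma^{2/3}\}\big).
\end{equation}
The smaller of \eqref{eq:minibatch} and \eqref{eq:local} gives the claim. \hfill$\square$

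\section{$k$-Step Merging with a Random Offset}

We now remove the cube-root term. The workers train the anchor exactly as in minibatch SGD, but they serve a corrected model. The correction never feeds back into training. Its purpose is to earn back the last term of \eqref{eq:anchor}.

Let $K=2^J$ be the power of two with $2k\le K<4k$. Number the steps of a block $1,\dots,K$, and pad the last block with zero losses. Extend any sequence $y=(y_1,\dots,y_K)$ by zero to all integer indices, and define its window sums
\[
W_j(y;s)=\sum_{s-2^j<t\le s}y_t,\qquad j\ge0,\ s\in\mathbb Z .
\]
For each level $j<J$, the algorithm bets that the gradients of the next $2^j$ steps will resemble those of the previous $2^j$ steps. The $Q$ longest levels use averaged gradients, obtained from an extra merge at a random offset $\tau$. The shorter levels use the worker's own gradients, and are switched off if those are too noisy.

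Given $Q\in[J]$ and $\eta>0$, put $j_0=J-Q$ and $M=2^{j_0}$. Let $\chi=1$ if $\sigma^2\le K\zeta^2$, and $\chi=0$ otherwise. Define
\begin{equation}\label{eq:weights}
\kappa_j=\begin{cases}3\chi\sqrt{2^jM},&0\le j<j_0,\\ 6K,&j_0\le j<J,\end{cases}
\qquad
a_j=\eta+4\eta^2L\sum_{j<j'<J}\kappa_{j'}\quad(-1\le j<J).
\end{equation}
Algorithm~\ref{alg:offset} gives the method.

\begin{algorithm}[ht]
\caption{$k$-step merging with a random offset (worker $i$)}\label{alg:offset}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} learning rate $\eta$, number of shared levels $Q$
\STATE {\bfseries Initialize:} $z=0$; draw one offset $\tau$ uniformly from $[K]$, common to all workers
\FOR{each block}
\FOR{$t=1,\dots,K$}
\STATE $v_t=-K\sum_{j=j_0}^{J-1}a_j2^{-j}\,\mathbf 1\{\tau<t\le\tau+2^j\}\,W_j(\bar g;\tau)$ \hfill // shared correction
\STATE $w_{t,i}=-\chi\sum_{j=0}^{j_0-1}a_j2^{-j}\sum_{s=t-2^j}^{t-1}W_j(g_{\cdot,i};s)$ \hfill // local correction
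\STATE Serve $x_{t,i}=z+v_t+w_{t,i}$, receive $\ell_{t,i}$, and compute $g_{t,i}=\nabla\ell_{t,i}(z)$
\IF{$t=\tau$}
\STATE Merge: obtain $W_j(\bar g;\tau)=\frac1N\sum_{i'}W_j(g_{\cdot,i'};\tau)$ for $j_0\le j<J$
\ENDIF
\ENDFOR
\STATE Unless this is the last block, merge: $z\leftarrow z-\eta\sum_{t=1}^K\bar g_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Communication cost.} There are at most $\lceil R/2\rceil$ blocks, hence at most $2\lceil R/2\rceil-1\le R$ merges. Each merge averages at most $Q\le\log_2(4k)$ vectors. Each example is used for one gradient, which is evaluated at the anchor and not at the served model.

\begin{theorem}\label{thm:any}
Under \textbf{A1--A3}, suppose that $\sigma\le LD\sqrt{NT}$ and $d\ge8T^3$. Then
\[
\Rany\asymp D\sqrt T\,\Big(\Gamma+\gamma\ln\Big(1+\frac\nu\gamma\Big)\Big).
\]
The upper bound holds without the conditions on $\sigma$ and $d$. It is attained by Algorithm~\ref{alg:offset} if $\sigma>\gamma$, and by Local SGD otherwise.
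\end{theorem}

To compare the two theorems, take $\zeta=\sigma/\sqrt N$. This is the largest order of drift at which fully synchronized workers still obtain linear speedup.

\begin{corollary}\label{cor:speedup}
Under \textbf{A1--A3}, let $L=D=\sigma=1$, $\zeta=N^{-1/2}$, $T\ge N^3$ and $d\ge8T^3$. For every sufficiently large constant $C$ and all $N\ge N_0(C)$, the smallest $R$ with which $\Reg\le C\sqrt{T/N}$ can be guaranteed is as follows, with implied constants depending only on $C$.
\begin{center}
\begin{tabular}{lll}
\toprule
Class of algorithms & Merges & Attained by\\
\midrule
Fixed schedule, no use of local data between merges & $\Theta(T)$ & minibatch SGD\\
Fixed schedule & $\Theta(N^{3/2}\sqrt T)$ & Local SGD\\
Any schedule & $\Theta(\sqrt{NT}\ln N)$ & Algorithm~\ref{alg:offset}\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\noindent\textbf{Discussion.} With a random offset, the drift and the noise enter the price of merging only through a logarithm. Triggering merges by watching the data improves the worst case by at most a constant factor.

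The choice $Q=J$ has a further property. All workers then serve the same model, and the analysis below uses only the averages $\bar g_t$. It therefore remains valid when the workers have different distributions, each with unbiased gradients of variance at most $\sigma^2$, if $f_t$ denotes the average of their expected losses. In that case it gives $\Reg=O(D\sqrt T\,\Gamma+LD^2k\ln 2k)$, with no assumption of similarity between workers.

\vspace{0.1in}
\noindent\textbf{Proof of the upper bound in Theorem~\ref{thm:any}:}
We first show that if $\eta\le1/(36LK(Q+1))$, then Algorithm~\ref{alg:offset} satisfies
\begin{equation}\label{eq:master}
\Reg\le\frac{D^2}{2\eta}+4\eta T\Big(\zeta^2+\frac{\sigma^2}N+2^{-Q}\min\{\sigma^2,K\zeta^2\}\Big).
\end{equation}

\emph{Step 1: window energies.} Let $A_j(y)=2^{-j}\sum_{s\in\mathbb Z}\|W_j(y;s)\|^2$. We have $W_{j+1}(y;s+2^j)=W_j(y;s)+W_j(y;s+2^j)$. Squaring and summing over $s$ gives
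\begin{equation}\label{eq:identity}
A_{j+1}(y)-A_j(y)=2^{-j}\sum_{s=1}^{K}\ip{W_j(y;s)}{W_j(y;s+2^j)},
\end{equation}
since the inner product vanishes for all other $s$. Moreover,
\begin{equation}\label{eq:ends}
A_j(y)\le2^j\sum_t\|y_t\|^2,\qquad \Big\|\sum_ty_t\Big\|^2\le2A_J(y).
\end{equation}
The first bound follows from Cauchy--Schwarz, because each index lies in $2^j$ windows. For the second, write $\sum_ty_t=W_J(y;s)+W_J(y;s+K)$ for each $s\in[K]$, square, and average over $s$.

Fix a block with $T'\le K$ unpadded steps, and condition on its anchor $z$. The anchor does not depend on $\tau$. So $\tau$ remains uniform and independent of the gradients, while $\mu_t=\nabla f_t(z)$ is deterministic. Write $A_j=A_j(\mu)$. By \textbf{A2} and independence,
\begin{equation}\label{eq:noise}
\E A_j(\bar g)\le A_j+T'\sigma^2/N,\qquad \E A_j(g_{\cdot,i})\le A_j+T'\sigma^2 .
\end{equation}
Smoothness gives
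\begin{equation}\label{eq:smooth}
f_t(x_{t,i})-f_t(z)\le\ip{\mu_t}{v_t+w_{t,i}}+L\|v_t\|^2+L\|w_{t,i}\|^2 .
\end{equation}

\emph{Step 2: the linear terms.} Level $j$ of the shared correction contributes
\[
-Ka_j2^{-j}\ip{W_j(\bar g;\tau)}{W_j(\mu;\tau+2^j)}
\]
to $\sum_t\ip{\mu_t}{v_t}$. If $\chi=1$, level $j$ of the local correction contributes
\[
-a_j2^{-j}\sum_s\ip{W_j(g_{\cdot,i};s)}{W_j(\mu;s+2^j)}
\]
to $\sum_t\ip{\mu_t}{w_{t,i}}$. By \eqref{eq:identity}, both expressions have expectation $-a_j(A_{j+1}-A_j)$. Let $j_1$ be the lowest active level, that is, $j_1=0$ if $\chi=1$ and $j_1=j_0$ otherwise. Then
\begin{equation}\label{eq:linear}
\E\sum_t\ip{\mu_t}{v_t+w_{t,i}}=-\sum_{j=j_1}^{J-1}a_j(A_{j+1}-A_j).
\end{equation}

\emph{Step 3: the quadratic terms.} Put $\beta_j=a_j2^{-j/2}\|W_j(\bar g;\tau)\|$. The intervals on which two shared levels $j,j'$ act overlap in at most $2^{\min\{j,j'\}}$ steps. Since $\sum_{r\in\mathbb Z}2^{-|r|/2}<6$,
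\[
\sum_t\|v_t\|^2\le K^2\sum_{j,j'\ge j_0}2^{-|j-j'|/2}\beta_j\beta_{j'}\le6K^2\sum_{j\ge j_0}\beta_j^2 .
\]
Averaging over $\tau$ gives $\E\beta_j^2\le a_j^2\,\E A_j(\bar g)/K$. By \eqref{eq:noise},
\begin{equation}\label{eq:quadv}
\E\sum_t\|v_t\|^2\le\sum_{j=j_0}^{J-1}\kappa_ja_j^2\,(A_j+T'\sigma^2/N).
\end{equation}
Next, let $w^j_t$ be the level-$j$ term of $w_{t,i}$. It is $-\chi a_j$ times an average of $2^j$ window sums, so Jensen's inequality gives $\sum_t\|w_t^j\|^2\le\chi a_j^22^jA_j(g_{\cdot,i})$. The weights $\pi_j=\sqrt{2^j/M}$ satisfy $\sum_{j<j_0}\pi_j<3$. By Cauchy--Schwarz, $\|w_{t,i}\|^2\le3\sum_{j<j_0}\|w_t^j\|^2/\pi_j$. Hence
\begin{equation}\label{eq:quadw}
\E\sum_t\|w_{t,i}\|^2\le\sum_{j=0}^{j_0-1}\kappa_ja_j^2\,(A_j+T'\sigma^2).
\end{equation}

\emph{Step 4: telescoping over levels.} We have $\sum_{j<j_0}\kappa_j\le9\chi M$ and $\sum_j\kappa_j\le9K(Q+1)$. The condition on $\eta$ gives $4\eta L\sum_j\kappa_j\le1$. So all $a_j$ lie in $[\eta,2\eta]$, and \eqref{eq:weights} yields
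\[
L\kappa_ja_j^2\le4\eta^2L\kappa_j=a_{j-1}-a_j .
\]
In words, each level pays for the curvature of the level above it. Insert \eqref{eq:linear}--\eqref{eq:quadw} into \eqref{eq:smooth}. The terms containing energies sum to at most
\[
\sum_{j=j_1}^{J-1}(a_{j-1}A_j-a_jA_{j+1})=a_{j_1-1}A_{j_1}-\eta A_J .
\]
The noise terms sum to at most $\eta T'\sigma^2/N+36\chi\eta^2LMT'\sigma^2$, and $36\eta LM\le M/K=2^{-Q}$. With $c=2^{j_1+1}\eta$, the bounds \eqref{eq:ends} now give
\[
\E\sum_t\big[f_t(x_{t,i})-f_t(z)\big]
\le c\sum_t\|\mu_t\|^2-\frac\eta2\Big\|\sum_t\mu_t\Big\|^2+\eta T'\sigma^2\Big(\frac1N+\chi2^{-Q}\Big).
\]
Sum over the blocks, average over the workers, and add \eqref{eq:anchor}, which applies since $c\le2K\eta\le1/(4L)$. All terms containing $\mu$ cancel, leaving
\[
\Reg\le\frac{D^2}{2\eta}+4\eta T2^{j_1}\zeta^2+\frac{3\eta T\sigma^2}{2N}+\chi\eta T2^{-Q}\sigma^2 .
\]
If $\chi=1$, then $2^{j_1}=1$ and $\sigma^2\le K\zeta^2$. If $\chi=0$, then $2^{j_1}\zeta^2=2^{-Q}K\zeta^2$ and $K\zeta^2<\sigma^2$. This proves \eqref{eq:master}.

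\emph{Step 5: tuning.} If $\sigma\le\gamma$, then $\nu=\sigma\le\gamma\log_2(1+\nu/\gamma)$, and \eqref{eq:local} proves the claim. Otherwise $\nu\ge\gamma$, and we take
\[
Q=\min\big\{J,\ \lfloor2\log_2(1+\nu/\gamma)\rfloor\big\},\qquad
\eta=\min\Big\{\frac1{36LK(Q+1)},\ \frac{D}{\sqrt T(\Gamma+\gamma)}\Big\}.
\]
If $Q=J$, then $2^{-Q}\min\{\sigma^2,K\zeta^2\}\le\zeta^2$. If $Q<J$, this quantity is at most $2(\gamma/\nu)^2\cdot4\nu^2=8\gamma^2$. Since $LD^2K<4D\sqrt T\gamma$, the bound \eqref{eq:master} is $O\big(D\sqrt T(\Gamma+\gamma(Q+1))\big)$. Finally, $Q+1\le3\log_2(1+\nu/\gamma)$. \hfill$\square$

\section{Lower Bounds}\label{sec:lower}

We construct one family of streams and use it to answer three questions: what is lost with a merge at every step, what more is lost on a fixed schedule, and what is lost on every schedule.

\subsection{Streams of Short-Lived Ads}

There are $n$ ads. Ad $a$ owns $q$ coordinates, disjoint from those of the other ads. It has a hidden unit vector $\xi_a$ supported on them, with independent uniform entries $\pm q^{-1/2}$. Each ad is \emph{live} during a known interval of $b$ steps, and has strength $\delta_s>0$ at the $s$-th step of that interval. Put $\Delta=\sum_{s=1}^b\delta_s$ and $\xi=\sum_a\xi_a$. Let $\Pi_t$ project onto the coordinates of the ads live at step $t$. Let $c_t$ be the sum of their vectors $\xi_a$, weighted by their current strengths. The losses are
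\begin{equation}\label{eq:family}
\ell_{t,i}(x)=\frac\lambda2\|\Pi_tx\|^2-\frac{Z_{t,i}}p\ip{c_t}x,
\qquad f_t(x)=\frac\lambda2\|\Pi_tx\|^2-\ip{c_t}x,
\end{equation}
where the $Z_{t,i}$ are independent Bernoulli$(p)$ coins. Hiding information behind such coins is a standard device~\citep{arjevani2023,woodworth2021}.

\begin{lemma}\label{lem:family}
Suppose that $0<\lambda\le L$, that $(1-p)\|c_t\|^2\le p\sigma^2$ for all $t$, and that $\lambda bD\le\Delta\sqrt n$. Then \textbf{A1} and \textbf{A2} hold, $u=D\xi/\sqrt n$ minimizes $\sum_tf_t$ over the ball, and
\[
\sum_tf_t(u)\le-\frac{\Delta D\sqrt n}2,\qquad
\sum_t\|\nabla f_t(u)\|^2=n\sum_{s=1}^b\Big(\delta_s-\frac{\lambda D}{\sqrt n}\Big)^2\le n\sum_{s=1}^b\delta_s^2 .
\]
\end{lemma}

\begin{proof}
The Hessian of $f_t$ is $\lambda\Pi_t$, and the gradient variance is $\|c_t\|^2(1-p)/p$. On the coordinates in use, $\sum_tf_t(x)=\frac{\lambda b}2\|x\|^2-\Delta\ip\xi x$. Its unconstrained minimizer $\Delta\xi/(\lambda b)$ has norm at least $D$. So $u$ is a minimizer over the ball, with value $\lambda bD^2/2-\Delta D\sqrt n\le-\Delta D\sqrt n/2$. The identity for the gradients follows from $\nabla f_t(u)=\lambda\Pi_tu-c_t$. For the last inequality, expand the square and use $\lambda bD/\sqrt n\le\Delta$.
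\end{proof}

We bound the regret on average over the hidden signs. Some choice of signs then gives a stream with at least that regret. Two observations are used repeatedly. We always have $f_t\ge-\|c_t\|^2/(2\lambda)$. If $x$ does not depend on the signs of the live ads, then the average of $f_t(x)$ over those signs is nonnegative.

\begin{lemma}\label{lem:sync}
If $\sigma\le LD\sqrt{NT}$ and $d\ge T$, then
$\Rany\ge\max\big\{\frac12LD^2,\ \frac12\zeta D\sqrt T,\ \frac3{16}\sigma D\sqrt{T/N}\big\}$.
\end{lemma}

\begin{proof}
Take $q=1$. We use only that $x_{t,i}$ is determined by the seed and the losses before step $t$.

For the first term, take one ad that is live for one step, with $p=1$, $\lambda=L$ and $\delta_1=LD$. Its drift is zero. For the second, assume $\zeta>0$, and take a new ad at every step, with $b=p=1$, $\delta_1=\zeta$ and $\lambda=\min\{L,\zeta\sqrt T/D\}$. In both cases the expected loss of every worker is nonnegative, and Lemma~\ref{lem:family} gives \textbf{A3} and the bound.

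For the third, take one ad that is always live, with constant strength $\delta=\sigma/(2\sqrt{NT})$, $\lambda=\delta/D\le L$ and $p=1/(4NT)$. The drift is zero. With probability at least $3/4$ all coins are zero, and then no model depends on the sign. The expected total loss of a worker is therefore at least $-\frac14T\delta^2/(2\lambda)=-\delta DT/8$. The loss of $u$ is at most $-\delta DT/2$.
\end{proof}

\subsection{Fixed Schedules}

Against a known schedule, we let each ad appear and disappear between two merges.

\begin{lemma}\label{lem:fix}
Let $k\ge2$, $d\ge T$ and $\rho=\min\{\sigma,\zeta\sqrt k,\gamma^{1/3}\sigma^{2/3}\}$. Then $\Rfix\ge\frac3{32}\rho D\sqrt T$. Moreover, if an algorithm has a fixed schedule and its models depend only on the seed and on merged data, then its worst-case regret is at least $\frac18\zeta D\sqrt{kT}$.
\end{lemma}

\begin{proof}
We may assume $\zeta>0$. Let $b=\lfloor k/2\rfloor$, so that $b/k\in[1/4,1/2]$. The horizon contains $2R$ disjoint intervals of $b$ steps, and at least $R$ of them avoid $\Sigma$. Place one ad on each of $n=R$ such intervals, with $q=1$ and constant strength $\delta$. Choose
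\[
\delta=\frac\rho{\sqrt k},\qquad p=\frac{\delta^2}{\sigma^2},\qquad \lambda=\frac{\rho^3\sqrt T}{\sigma^2Dk}.
\]
The bound $\rho^3\le\gamma\sigma^2$ gives $\lambda\le L$. The bound $\rho\le\sigma$ gives $p\le1$ and $\lambda D\le\delta\sqrt R$. So Lemma~\ref{lem:family} applies, and $\delta\le\zeta$ gives \textbf{A3}. The loss of $u$ is at most $-\frac12b\delta D\sqrt R=-\frac12(b/k)\rho D\sqrt T$.

While an ad is live, a worker can learn its sign only if one of its own coins in that interval equals $1$. This event is independent of the sign and has probability at most $pb$. The expected total loss of the worker is therefore at least
\[
-Rb\cdot pb\cdot\frac{\delta^2}{2\lambda}=-\frac12\Big(\frac bk\Big)^2\rho D\sqrt T .
\]
So the regret is at least $\frac12\frac bk(1-\frac bk)\rho D\sqrt T\ge\frac3{32}\rho D\sqrt T$.

The second claim is the usual argument for predetermined batches~\citep{esfandiari2021}. Use the same intervals with $\delta=\zeta$, $p=1$ and $\lambda=\min\{L,\zeta\sqrt R/D\}$. No model depends on the live sign, so the regret is at least $\frac12b\zeta D\sqrt R\ge\frac18\zeta D\sqrt{kT}$.
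\end{proof}

\subsection{Arbitrary Schedules}

When the schedule is unknown, no moment may be a particularly good time to merge. We let ads arrive at a steady rate and fade in inverse proportion to their age. Both the value of an ad to the reference model and the value of a merge to a worker are then harmonic sums. This is the source of the logarithm.

\begin{lemma}\label{lem:any}
Let $k\ge13$ and $d\ge8T^3$. Put $\nu_0=\min\{\sigma,\zeta\sqrt k\}$ and
\[
B=\max\Big\{1,\ \big\lfloor\min\{\nu_0^2/\gamma^2,\ k/13\}\big\rfloor\Big\},\qquad H=\sum_{j=1}^B\frac1j .
\]
Then $\Rany\ge\frac1{104}\min\{\gamma,\sigma\}\,H\,D\sqrt T$. The same bound holds for $\Rfix$ whenever $d\ge T$.
\end{lemma}

\begin{proof}
\emph{The stream.} Let $\gamma'=\min\{\gamma,\sigma\}$ and
\[
\lambda=\frac{\gamma'\sqrt T}{Dk}\le L,\quad n=12RB,\quad m=\Big\lfloor\frac k{13B}\Big\rfloor\ge\frac k{26B},\quad
\delta=\frac{\lambda DB}{\sqrt n},\quad p=\frac1k,\quad q=8T^2 .
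\]
Cut time into slots of $m$ steps. Ad $a$ is live in slots $a,\dots,a+B-1$. In the $j$-th of them, it has age $j$ and strength $\delta/j$. The ads fit into the horizon because $(n+B-1)m\le13RBm\le T$, and they use $nq\le8T^3$ coordinates. We have $b=mB$ and $\Delta=m\delta H$, so $\Delta\sqrt n=\lambda bDH\ge\lambda bD$. Also,
\[
\|c_t\|^2\le2\delta^2=\frac{\gamma'^2B}{6k}.
\]
If $B=1$, then $\gamma'^2B\le\sigma^2$. The drift is zero because $\delta=\lambda D/\sqrt n$. If $B\ge2$, then $\gamma'^2B\le\nu_0^2\le\sigma^2$, and $\frac nT\sum_s\delta_s^2\le2nm\delta^2/T\le2\delta^2\le\zeta^2$. In both cases Lemma~\ref{lem:family} applies, \textbf{A1--A3} hold, and
\begin{equation}\label{eq:comparator}
\sum_tf_t(u)\le-\tfrac12\lambda D^2bH .
\end{equation}

\emph{What a worker has seen.} Fix a worker $i$. Call step $s$ an \emph{exposure} if $s\in\Sigma$ or $Z_{s,i}=1$. The expected number of exposures is at most $R+pT=2R$. At step $t$, call an ad \emph{old} if it became live at or before the last exposure preceding $t$. If there is no such exposure, no ad is old. The losses available to the worker involve the signs of old ads only. Let $c_t^{\rm old}$ be the part of $c_t$ that comes from old ads.

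Suppose that the last exposure before $t$ is in slot $e$ and that $t$ is in slot $e+l$, where $l\ge0$. The old live ads then have distinct ages, all at least $l+1$. So the steps whose last exposure is a given one contribute at most
\[
m\sum_{l\ge0}\ \sum_{j=l+1}^B\frac{\delta^2}{j^2}=m\delta^2H
\]
to $\sum_t\|c_t^{\rm old}\|^2$. This holds for every realization of the schedule. Therefore
\begin{equation}\label{eq:old}
\E\sum_t\|c_t^{\rm old}\|^2\le2Rm\delta^2H .
\end{equation}

\emph{What the schedule reveals.} If $\Sigma$ depends on the data, even the absence of a merge carries information about ads that are not old. We show that this information is negligible. Fix $t$ and a deterministic set $S\subseteq[T]$. Let $x^S$ be the value of the worker's decision rule at step $t$ when $S$ is substituted for $\Sigma$, extending the rule by zero where it is undefined. Define $c_t^{{\rm old},S}$ by the same substitution. Let $e^S=\Pi_tx^S/\|\Pi_tx^S\|$, with $e^S=0$ if $\Pi_tx^S=0$, and put
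\[
Y^S=\ip{c_t-c_t^{{\rm old},S}}{e^S},\qquad \theta_t=\max_{S\subseteq[T]}|Y^S| .
\]
Condition on the seed, all coins, and the signs of the ads that are old under $S$. This fixes $e^S$, and the remaining signs are still independent and uniform. So $Y^S$ is a Rademacher sum whose squared coefficients add up to at most $V=\delta^2/q$. Such a sum satisfies $\E e^{rY^S}\le e^{r^2V/2}$ for all real $r$. Integrating over $r\sim\mathcal N(0,1/(2V))$ gives $\E e^{(Y^S)^2/(4V)}\le\sqrt2$. By Jensen's inequality and a sum over the $2^T$ sets $S$,
\begin{equation}\label{eq:leak}
\E\theta_t^2\le4V\ln(2^T\sqrt2)\le8TV,\qquad\text{so}\qquad \sum_t\E\theta_t^2\le\delta^2\le Rm\delta^2H .
\end{equation}

\emph{The loss of the worker.} The model actually served is $x^\Sigma$. With $r=\|\Pi_tx_{t,i}\|$, we get
\[
f_t(x_{t,i})\ge\frac\lambda2r^2-(\|c_t^{\rm old}\|+\theta_t)\,r\ge-\frac{\|c_t^{\rm old}\|^2+\theta_t^2}\lambda .
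\]
By \eqref{eq:old} and \eqref{eq:leak}, the expected total loss is at least $-3Rm\delta^2H/\lambda=-\frac14\lambda D^2bH$. Comparing with \eqref{eq:comparator} and using $b\ge k/26$, the regret is at least $\lambda D^2kH/104=\gamma'HD\sqrt T/104$.

If the schedule is fixed, take $q=1$ instead, so that $n\le T$ coordinates suffice. Given the seed, the coins and the old signs, $x_{t,i}$ is determined and $c_t-c_t^{\rm old}$ has mean zero. Hence $\E f_t(x_{t,i})\ge-\E\|c_t^{\rm old}\|^2/(2\lambda)$, and \eqref{eq:old} gives the same conclusion.
\end{proof}

\subsection{Completing the Proofs}

\noindent\textbf{Proof of the lower bounds in Theorems~\ref{thm:fix} and~\ref{thm:any}:}
By Lemma~\ref{lem:sync}, both minimax regrets are at least a constant times $D\sqrt T\,\Gamma$. In both theorems the term added to $\Gamma$ is at most $\nu$. If $k<13$, then $\nu\le\zeta\sqrt k+\gamma\le13\Gamma$, and we are done. Assume $k\ge13$.

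For Theorem~\ref{thm:fix}, we have $\min\{\nu,\gamma^{1/3}\sigma^{2/3}\}\le\rho+\min\{\gamma,\sigma\}$. Lemma~\ref{lem:fix} accounts for the first summand. Lemma~\ref{lem:any} accounts for the second, since $H\ge1$.

For Theorem~\ref{thm:any}, by Lemma~\ref{lem:any} and $\zeta\le\Gamma$, it suffices to show that
\begin{equation}\label{eq:log}
\gamma\ln(1+\nu/\gamma)\le2\min\{\gamma,\sigma\}H+\zeta .
\end{equation}
If $\sigma\le\gamma$, the left side is at most $\nu\le\sigma$, and \eqref{eq:log} holds. Let $\sigma>\gamma$. We have $1+\nu/\gamma\le2+\nu_0/\gamma$ and $e^H\ge B+1>\min\{\nu_0^2/\gamma^2,k/13\}$. If $e^H>\nu_0^2/\gamma^2$, then $\ln(2+\nu_0/\gamma)\le\ln3+H/2\le2H$. Otherwise $e^H>k/13$. Since $2+\nu_0/\gamma\le\sqrt k\,(1+\zeta/\gamma)$,
\[
\ln(2+\nu_0/\gamma)\le\tfrac12\ln13+\tfrac12H+\zeta/\gamma\le2H+\zeta/\gamma .
\]
This proves \eqref{eq:log}. \hfill$\square$

\vspace{0.1in}
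\noindent\textbf{Proof of Corollary~\ref{cor:speedup}:}
Here $\Gamma\le3/\sqrt N$, $\gamma=\sqrt T/R$ and $\min\{1,\sqrt{k/N}\}\le\nu\le1$. Let $C'$ denote a constant that depends only on $C$.

For the first row, $R=T$ suffices by \eqref{eq:minibatch}, and the second claim of Lemma~\ref{lem:fix} forces $k\le C'$.

For the second row, $R=\lceil N^{3/2}\sqrt T\rceil\le T$ gives $\gamma^{1/3}\le N^{-1/2}$, which suffices by \eqref{eq:local}. Conversely, Theorem~\ref{thm:fix} forces $\min\{1,\sqrt{k/N},\gamma^{1/3}\}\le C'/\sqrt N$. For large $N$ this means $k\le C'^2$ or $k\le C'^3\sqrt T/N^{3/2}$. As $T\ge N^3$, both cases give the claimed bound on $R=T/k$.

For the third row, note that $\phi=\gamma\ln(1+\nu/\gamma)$ increases in both $\gamma$ and $\nu$. With $R=\lceil\sqrt{NT}\ln N\rceil$ we get $\phi\le\ln(1+\sqrt N\ln N)/(\sqrt N\ln N)\le N^{-1/2}$ for large $N$. Conversely, suppose that $R\le\sqrt{NT}\ln N/A$ for a constant $A\ge1$. Then $\gamma\ge A/(\sqrt N\ln N)$ and $k\ge N/\ln N$, so $\nu\ge1/\sqrt{\ln N}$. For $N\ge\max\{3,A^4\}$ this gives $\phi\ge A/(4\sqrt N)$. Theorem~\ref{thm:any} forces $\phi\le C'/\sqrt N$, which is a contradiction if $A>4C'$. \hfill$\square$

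\section{Conclusion}

We have determined, up to constant factors, the minimax expected regret of $k$-step merging on drifting streams with smooth convex losses in high dimension. On a fixed schedule, local updates with periodic averaging are optimal in a regime where neither large batches nor isolated workers come close. The fixed schedule is itself the bottleneck, and one random offset achieves the best order of regret available to any schedule. The hard streams consist of short-lived features. This lends support to the choice of \citet{zhao2022} to keep synchronizing the sparse parameters at every step.

The results are theoretical, and they do not cover non-convex networks, constraints on the served models, or streams that react to the merge times. The algorithms are tuned with knowledge of the problem parameters. Obtaining the same rates with coordinate-wise adaptive learning rates remains open.

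\end{document}
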